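# DIMENSION-FREE SUP-NORM STABILITY OF VARYING COEFFICIENT LEAST SQUARES IS EQUIVALENT TO LOCALITY

Claude

*Autonomous unpublished manuscript*

Pointwise bias bounds for spline regression rest on the stability in $L_\infty$ norm of $L_2$ projections, which is known to follow from a locally supported basis. We give a necessary and sufficient condition that applies to arbitrary finite-dimensional spaces of bounded functions. Stability is understood in varying coefficient models: for each bound on the condition number of the design, the projections must be bounded uniformly over the designs and over the number of coefficient functions. This holds if and only if, at every point, the global fit nearly solves a locally weighted least squares problem whose weight controls the fitted value at that point. We deduce a converse to the stability theorem of Huang (2003). Up to an arbitrarily small average $L_2$ error, every stable space has a locally supported orthonormal basis, made of blocks of bounded size that are orthogonal under all bounded design densities. The criterion also determines which triangulations, among those whose vertex stars have volumes comparable to their simplices, give stable linear splines. It shows that stability passes to tensor products and ANOVA sums of a fixed number of spaces. An example shows that stability with only one coefficient function is strictly weaker.

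*Key words and phrases.* Bias, entropy, least squares, Lebesgue constant, local basis, series estimator, varying coefficient model.

## 1. Introduction.

A series estimate minimizes one criterion over the whole range of the covariate, but it is usually read at particular points. Huang (2003) showed that the two parts of its error at a point behave differently. The variance term is asymptotically normal for very general estimation spaces. The bias is controlled by the best uniform approximation error when the least squares projection is bounded in $L_\infty$ norm. He proved this bound for polynomial splines with a local basis on a quasi-uniform partition, uniformly over design densities lying between two positive constants.

Earlier bounds for univariate splines are due to Douglas, Dupont and Wahlbin (1975) and de Boor (1976). For the uniform design, Shadrin (2001) removed all restrictions on the knots. Stability has also been established for wavelets [Chen and Christensen (2015)], for kernel spaces [Hangelbroek, Narcowich, Sun and Ward (2011)] and for graded finite element spaces [Crouzeix and Thomée (1987), Diening, Storn and Tscherpel (2021)]. Bounds of this kind underlie the inference theory of Belloni, Chernozhukov, Chetverikov and Kato (2015) and Cattaneo, Farrell and Feng (2020). Peng (2026) obtains sup-norm bounds from the availability of local perturbations. For trigonometric polynomials, by contrast, a density bounded above and below can cost a power of the degree [Denisov (2016)].

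The positive results just cited deduce stability from some form of locality. They leave open whether locality is the reason for stability or only one way to prove it. We answer this question for the following form of stability.

Let $(\mathcal X,P)$ be a probability space. An *estimation space* $G$ is a linear space of bounded measurable functions, of dimension $1\le N<\infty$, in which a function that vanishes almost everywhere vanishes everywhere. Consider the varying coefficient model
$$Y=Z^t\beta(X)+\varepsilon,\qquad Z\in\mathbb R^q,$$
with each coordinate of $\beta$ fitted in $G$; see Huang, Wu and Zhou (2004). If $X$ has density $p$ relative to $P$, the design enters through $W(x)=p(x)E(ZZ^t|X=x)$. The population fit $\Pi_W\beta$ is the minimizer over $g\in G^q$ of
$$\int(\beta-g)^tW(\beta-g)\,dP .$$
Ordinary regression is the case $q=1$, $Z=1$. We call a family of estimation spaces *stable* if, for every $T$, the $L_\infty$ operator norm of $\Pi_W$ is bounded over the family, over $q$ and over all measurable symmetric $W$ with $I\le W\le TI$. Vectors carry the Euclidean norm, and $(\mathcal X,P)$ may vary within the family. The spline spaces of Huang (2003) are stable in this sense (Theorem 4.1).

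Section 2 characterizes stability. A family is stable exactly when each point $x$ admits probability densities, called windows, with two properties: the global fit is nearly the best fit in the norm weighted by the window, and that norm controls the fitted value at $x$. A stable global method is thus a local method, with windows determined by the space. No metric on $\mathcal X$ is assumed.

Section 3 recovers a local basis from stability, up to an arbitrarily small error in mean square. The proof is in the Appendix. Section 4 applies the criterion in both directions, to splines on nonuniform partitions and to ANOVA models. It also shows that the characterization is false if only $q=1$ is allowed. We do not characterize that weaker property. Section 5 passes from population projections to estimates, under a polynomial restriction on the growth of the space.

Several ideas come from elsewhere. Proving stability through weighted norms is classical; see Combes and Thomas (1973) and Crouzeix and Thomée (1987). Our proof that such norms must exist adapts the separation arguments of Rubio de Francia (1984) and of robust control theory [Bercovici, Foias and Tannenbaum (1990), Megretski and Treil (1993)]. The construction of the basis borrows the entropy method of Kaimanovich and Vershik (1983), the spectral cutting of Connes (1976) and the staged tiling of Ornstein and Weiss (1987).

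The closest converse that we know is that of Bourgain (1982), who extracts from the range of an $L_\infty$ bounded orthogonal projection a copy of $\ell_\infty^m$, with $m$ a fixed fraction of the dimension. We use a stronger hypothesis and describe the whole space, in mean square. A related theorem for group algebras is due to Samei and Wiersma (2020).

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$, and $\|f\|_\omega^2=\int|f|^2\omega\,dP$. The orthogonal projection onto $G$ is $\Pi$. Its kernel is $K$, and $k_x=K(x,\cdot)$. Operators and functionals act coordinatewise on vector-valued functions. We write $[A,B]=AB-BA$, and $a\lesssim b$ means that $a/b$ is bounded by a constant that does not depend on the member of the family.

## 2. Stability and local windows.

### 2.1. The characterization.

Let $\ell$ be a linear functional on $G$, and write $\ell(g)=\langle k,g\rangle$ with $k\in G$. Set
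$$\Lambda_{T,q}(\ell)=\sup\{|\ell(\Pi_Wf)|:\ I\le W\le TI,\ f:\mathcal X\to\mathbb R^q,\ \|f\|_\infty\le1\}$$
and $\Lambda_T(\ell)=\sup_q\Lambda_{T,q}(\ell)$. When $\ell$ is evaluation at $x$, we write $x$ in place of $\ell$.

A *$\delta$-window* is a probability density $\omega$ relative to $P$, bounded away from zero and infinity, such that
$$\|\Pi f\|_\omega^2\le(1+\delta^2)\|f\|_\omega^2\qquad\text{for all } f. \tag{2.1}$$
The bounds on $\omega$ need not be uniform over the family. Inequality (2.1) is preserved when weights are added. Since $\Pi$ is symmetric, it holds for $\omega$ if and only if it holds for $1/\omega$.

A nonzero bounded idempotent $Q$ on a Hilbert space has the form $\begin{pmatrix}I&B\\0&0\end{pmatrix}$ relative to its range and the orthogonal complement. Writing $\dagger$ for the adjoint, we obtain
$$\|Q\|^2=1+\|Q-Q^\dagger\|^2,\qquad \|I-Q\|\le\|Q\|. \tag{2.2}$$
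Hence a $\delta$-window satisfies
$$\|f-\Pi f\|_\omega^2\le(1+\delta^2)\min_{g\in G}\|f-g\|_\omega^2 .$$
The global fit therefore nearly minimizes the criterion weighted by $\omega$. Set
$$\Gamma_\delta(\ell)=\inf\{\|k\|_{1/\omega}:\ \omega\text{ is a }\delta\text{-window}\}.$$
Here $\|k\|_{1/\omega}$ is the best constant $C$ in the inequality $|\ell(\Pi f)|\le C\|f\|_\omega$.

The constant density is always a window, but it gives only $\Gamma_\delta(x)^2\le K(x,x)$, which is typically of order $N$. A bounded value forces concentration. If $\|k_x\|_{1/\omega}\le\Gamma$, then the set $\{\omega>\epsilon K(x,x)/\Gamma^2\}$ has probability at most $\Gamma^2/(\epsilon K(x,x))$ and carries all but a fraction $\epsilon$ of $\int k_x^2\,dP$.

**THEOREM 2.1.** *Let $G$ be any estimation space and $\ell$ any linear functional on $G$. For $T>1$, set $\kappa=(T-1)/(T+1)$ and $\delta_T=2\sqrt T/(T-1)$.*

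(i) (Necessity.) *We have $\Gamma_{\delta_T}(\ell)\le\frac12(T+1)\Lambda_T(\ell)$.*

(ii) (Sufficiency.) *Suppose $\delta<\delta_T$, and set $C=2/(1-\kappa\sqrt{1+\delta^2})$. For every $\delta$-window $\omega$, every $q$ and every $W$ with $I\le W\le TI$,*
$$|\ell(\Pi_Wf)|\le C\|k\|_{1/\omega}\|f\|_\omega. \tag{2.3}$$
*In particular, $\Lambda_T(\ell)\le C\,\Gamma_\delta(\ell)$.*

(iii) (Number of coefficients.) *There is a constant $C_T$, depending only on $T$, such that for every $q$,*
$$\Lambda_T(\ell)\le C_T\{\Lambda_{2T,q}(\ell)+e^{-q/C_T}\|k\|\}.$$

The same threshold $\delta_T$ appears in (i) and (ii). Since $\delta_T\to0$ as $T\to\infty$, the following is immediate.

**COROLLARY 2.1.** *For a family of estimation spaces, the following are equivalent.*

(a) *The family is stable.*

(b) *For every $\delta>0$, $\Gamma_\delta(x)$ is bounded over the family and over $x$.*

(c) *For every $T$ and $c$, $\Lambda_{T,q}(x)$ is bounded over the family, over $x$ and over $q\le c\log(2+K(x,x))$.*

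REMARK 2.1. A sup-norm bound on the bias improves automatically to a local one. For a stable family and each $T$ and $x$, there is a window $\omega$, not depending on $W$ or $\beta$, such that
$$|\Pi_W\beta(x)-\beta(x)|\lesssim\inf_{g\in G^q}\{|\beta(x)-g(x)|+\|\beta-g\|_\omega\}.$$
This follows by applying (2.3) to $\beta-g$.

REMARK 2.2. Matrix weights also arise from criteria with a vector parameter. Suppose $L(x,\cdot)$ is minimized at $\beta(x)$ and has a continuous Hessian between $I$ and $TI$. The minimizer $g\in G^q$ of $\int L(x,g(x))\,dP$ equals $\Pi_W\beta$, where $W(x)$ is the average Hessian along the segment from $\beta(x)$ to $g(x)$. Thus Remark 2.1 applies to $g$.

### 2.2. Proof.

Rescaling $W$ does not change $\Pi_W$. We may therefore take $W=I-A$, where $A(x)$ is an arbitrary symmetric matrix of norm at most $\kappa$. For $e\in\mathbb R^q$, the equation
$$g_0=ke+\Pi(Ag_0) \tag{2.4}$$
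has a unique solution $g_0\in G^q$, and $\|g_0\|\le\|k\||e|/(1-\kappa)$. Since $\Pi(Wg_0)=ke$,
$$e^t\ell(\Pi_Wf)=\langle Wg_0,\Pi_Wf\rangle=\langle Wg_0,f\rangle. \tag{2.5}$$
Consequently, $\Lambda_{T,q}(\ell)$ is the supremum of $\int|Wg_0|\,dP$ over $A$ and over unit vectors $e$. In particular, $\Lambda_T(\ell)<\infty$.

**LEMMA 2.1.** *Let $v:\mathcal X\to\mathbb R^q$ be bounded and set $g=ke+\Pi v$. Then*
$$(1-\kappa)\int|g|\,dP\le\Lambda_{T,q}(\ell)|e|+\|(|v|-\kappa|g|)_+\|.$$

PROOF. Shorten $v(x)$, where necessary, to a vector of length $\kappa|g(x)|$. The resulting vector is the image of $g(x)$ under a scalar multiple of a reflection or of the identity. Hence $v=Ag+r$, where $A$ is measurable and symmetric, $\|A(x)\|\le\kappa$ and $|r|=(|v|-\kappa|g|)_+$. Let $g_0$ solve (2.4) for this $A$. Then $\|g-g_0\|\le\kappa\|g-g_0\|+\|r\|$. Also $(1-\kappa)\int|g_0|\,dP\le\int|Wg_0|\,dP\le\Lambda_{T,q}(\ell)|e|$. The two bounds give the result. □

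PROOF OF THEOREM 2.1. (i) Fix $a>0$ and set $L=(\kappa\Lambda_T(\ell)+a)/(1-\kappa)$. Let $\mathcal C\subset L_\infty(P)$ consist of the functions
$$h=\kappa^2|ke+\Pi v|^2-|v|^2+a^2,$$
where $q$ is arbitrary, $v:\mathcal X\to\mathbb R^q$ is bounded and $|e|\le1$. This set is convex, because the function $th_1+(1-t)h_2$ is obtained by concatenating $\sqrt t\,(v_1,e_1)$ and $\sqrt{1-t}\,(v_2,e_2)$. It is here that $q$ must be allowed to vary.

If $h\in\mathcal C$ is nonnegative, then $|v|\le\kappa|g|+a$, where $g=ke+\Pi v$. Lemma 2.1 gives $\int\sqrt h\,dP\le\kappa\int|g|\,dP+a\le L$. Thus $\mathcal C$ is disjoint from the open convex set
$$\mathcal U=\Big\{h\in L_\infty(P):\ \operatorname{ess\,inf}h>0,\ \int\sqrt h\,dP>L\Big\}.$$
By the Hahn–Banach theorem, there are a nonzero continuous functional $F$ and a number $c$ such that $F\le c$ on $\mathcal C$ and $F\ge c$ on $\mathcal U$. The functional is positive, since adding a nonnegative function to a member of $\mathcal U$ keeps it in $\mathcal U$. Since $a^2\in\mathcal C$, we have $c>0$. Normalize $F$ so that $c=L^2$.

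By the decomposition of Yosida and Hewitt (1952), $F(h)=\int Dh\,dP+F_s(h)$. Here $D\ge0$ is integrable, $F_s$ is positive, and there are sets $S_j$ with $P(S_j)\to1$ and $F_s(1_{S_j})=0$.

Fix $t,t'>0$ and set $m=\int(D+t)^{-1}dP$. For large $j$, the function $t'+(L/m)^2(D+t)^{-2}1_{S_j}$ belongs to $\mathcal U$. Applying $F$ gives $L^2\le t'F(1)+L^2/m$. Letting $t'\to0$, we get
$$\int(D+t)^{-1}dP\le1. \tag{2.6}$$

Next take $q=1$, and apply $F$ to the member of $\mathcal C$ built from $v1_{S_j}$ and $e$. Since $\Pi(v1_{S_j})\to\Pi v$ uniformly,
$$\kappa^2\|ke+\Pi v\|_D^2-\|v\|_D^2\le L^2 .$$
The choice $v=0$, $e=1$ gives $\|k\|_D\le L/\kappa$. The choice $e=0$ and homogeneity give $\|\Pi v\|_D\le\kappa^{-1}\|v\|_D$ for all bounded $v$. The latter inequality remains true for the weight $D+t$.

Set $\omega_1=(D+t)^{-1}$. For bounded $f$,
$$\|\Pi f\|_{\omega_1}^2=\langle f,\Pi(\omega_1\Pi f)\rangle\le\kappa^{-1}\|f\|_{\omega_1}\|\Pi f\|_{\omega_1}.$$
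Since $\kappa^{-2}=1+\delta_T^2$, the density $\omega$ proportional to $\omega_1+t$ is a $\delta_T$-window. By (2.6),
$$\|k\|_{1/\omega}^2\le(1+t)(L^2/\kappa^2+t\|k\|^2).$$
Let $t\to0$ and $a\to0$, and note that $1/(1-\kappa)=(T+1)/2$.

(ii) By (2.4) and by (2.1) for the weight $1/\omega$,
$$\|g_0\|_{1/\omega}\le\|k\|_{1/\omega}|e|+\kappa\sqrt{1+\delta^2}\,\|g_0\|_{1/\omega}.$$
Now use (2.5), the bound $|Wg_0|\le2|g_0|$ and the Cauchy–Schwarz inequality.

(iii) Let $g_0$ solve (2.4) in any dimension, with $|e|=1$, and set $v=Ag_0$. Let $R$ be a matrix with $q$ rows and independent $N(0,1/q)$ entries. Then $Rg_0=kRe+\Pi(Rv)$.

Set $\kappa'=(2T-1)/(2T+1)$ and choose $c>0$ with $\kappa(1+c)\le\kappa'(1-c)$. At a given point, $|Rv|>\kappa'|Rg_0|$ requires $|Rv|>(1+c)|v|$ or $|Rg_0|<(1-c)|g_0|$. The chi-square tail bound and the Cauchy–Schwarz inequality therefore give
$$E(|Rv|-\kappa'|Rg_0|)_+^2\le C_Te^{-q/C_T}|g_0|^2 .$$
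Also $E|Rg_0|\ge|g_0|/2$ and $E|Re|\le1$. Apply Lemma 2.1 to $(Rv,Re)$, with $2T$ in place of $T$, and take expectations. Since $\|g_0\|\le\|k\|/(1-\kappa)$, the result follows after enlarging $C_T$. □

## 3. Existence of an approximately local basis.

The measure $\nu(dx)=K(x,x)P(dx)$ has total mass $N$. It counts the degrees of freedom that the fit spends on a set, and so gives a meaning to "local" when $\mathcal X$ has no geometry.

**THEOREM 3.1.** *Consider a stable family and let $\epsilon>0$. There is a constant $D$ such that every $G$ in the family has an orthonormal basis $B_1,\dots,B_N$, divided into blocks of at most $D$ functions, and a measurable set $U_j$ for each block $j$, with the following properties. Let $j(i)$ denote the block of $B_i$.*

(i) *Each point belongs to at most $D$ of the sets $U_j$, and $\nu(U_j)\le D$ for all $j$.*

(ii) *The basis is concentrated on these sets:*
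$$\frac1N\sum_i\int_{\mathcal X\setminus U_{j(i)}}B_i^2\,dP\le\epsilon .$$

(iii) *For every bounded measurable function $w$,*
$$\frac1N\sum_{j(i)\ne j(i')}\Big(\int B_iB_{i'}w\,dP\Big)^2\le\epsilon\|w\|_\infty^2 .$$

Nothing is assumed about smoothness, approximation power or the size of $K(x,x)$. Two functions are orthogonal under every weight exactly when their supports are disjoint, and (iii) is an approximate form of that property. It says that a single basis makes the Gram matrices of all bounded design densities nearly block diagonal.

REMARK 3.1. One cannot take $\epsilon=0$, even for continuous linear splines on an interval, since that space does not split into subspaces with disjoint supports. The conclusion concerns averages over the basis, and we claim it only as a necessary condition. The exact condition is Corollary 2.1(b).

## 4. Applications of the criterion.

### 4.1. Splines on nonuniform partitions.

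CONDITION 4.1. Each space in the family has a basis $\{B_i\}$ and a finite partition of $\mathcal X$ into cells $\tau$ of positive probability with the following property. Let $I_\tau$ index the basis functions that do not vanish identically on $\tau$. For a constant $\gamma$ common to the family, every $g=\sum a_iB_i$ and every $\tau$,
$$\gamma^{-1}\sup_\tau g^2\le\sum_{i\in I_\tau}a_i^2\le\frac{\gamma}{P(\tau)}\int_\tau g^2\,dP .$$

Call $\tau$ and $\tau'$ neighbors if $I_\tau\cap I_{\tau'}\ne\emptyset$, and let $\operatorname{dist}$ be the resulting graph distance. Set
$$V(r)=\sup\ \sum_{\tau':\operatorname{dist}(\tau,\tau')\le r}\frac{P(\tau')}{P(\tau)},$$
where the supremum is over the family and over $\tau$. The growth condition is
$$V(r)<\infty\ \text{ for all } r,\qquad \lim_{r\to\infty}r^{-1}\log V(r)=0. \tag{4.1}$$

**THEOREM 4.1.** (i) *Condition 4.1 and (4.1) imply that the family is stable.*

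(ii) *Let the family consist of the spaces of continuous piecewise linear functions on conforming triangulations of polyhedra in $\mathbb R^d$, with $d$ fixed, $P$ uniform and $\{B_i\}$ the hat functions. Suppose $V(1)<\infty$. Then the family is stable if and only if (4.1) holds.*

Conditions A.2 and A.3 of Huang (2003) imply Condition 4.1 and $V(r)\lesssim r^d$ for $r\ge1$. Part (ii) places no restriction on angles. On $[0,1]$ it accepts the knots $(j/J)^a$ for each fixed $a\ge1$ and rejects the knots $2^{-j}$, $0\le j\le J$.

### 4.2. Tensor products and ANOVA models.

Let $P=P_1\times\cdots\times P_d$, and let $G_l$ be an estimation space on the $l$th factor that contains the constants. Let $\Pi_l$ be the projection onto $G_l$ and $E_l$ integration over the $l$th variable. For $s\subset\{1,\dots,d\}$, set
$$Q_s=\prod_{l\in s}(\Pi_l-E_l)\prod_{l\notin s}E_l .$$
Given a nonempty collection $\mathcal S$ of subsets, let $G$ be the range of $\sum_{s\in\mathcal S}Q_s$. Additive spaces and full tensor products are special cases. The designs $W$ need not have product form.

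**THEOREM 4.2.** *Let $s\in\mathcal S$, and suppose that the spaces $G_l$, $l\in s$, belong to a given stable family. Let $\ell(g)=(Q_sg)(x)$. Then $\Lambda_T(\ell)$ is bounded by a constant that depends only on $T$, on $|s|$ and on that family. In particular, if $d$ is fixed and all the factors belong to a stable family, then the spaces $G$ form a stable family.*

The bound for a component depends neither on $d$ nor on the spaces used for the other variables. Gregory, Mammen and Wahl (2021) give sup-norm bounds for a debiased estimate of an additive component by a different method.

### 4.3. One coefficient function is not enough.

Let $\mathcal X$ consist of the vertices and the oriented edges of a complete binary tree, with $P$ uniform. Let $G$ consist of the functions whose value on an edge is the value at its head minus the value at its tail.

**PROPOSITION 4.1.** *These spaces satisfy $\Lambda_{T,1}(x)\le2+6T$ for all $T$ and $x$, whatever the depth of the tree. They do not form a stable family.*

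### 4.4. Proofs.

Both negative results use the following lemma.

**LEMMA 4.1.** *If $\omega$ is a $\delta$-window and $\phi=\log\omega$, then $\|\phi g-\Pi(\phi g)\|\le\delta\|g\|$ for $g\in G$.*

PROOF. By (2.2), the operator on $L_2(P)$ with kernel $2\sinh\{(\phi(x)-\phi(y))/2\}K(x,y)$ has norm at most $\delta$. The function $t/(2\sinh(t/2))$ is the characteristic function of a logistic distribution. Hence $[\phi,\Pi]$ is an average of conjugates of this operator by the unitary multiplications $e^{\mathrm is\phi}$. It therefore has norm at most $\delta$. □

PROOF OF THEOREM 4.1. (i) Let $x\in\tau_0$ and $a>0$. On the cell $\tau$, set $\psi=\exp\{-a\min(\operatorname{dist}(\tau,\tau_0),r_0)\}$, where $r_0$ is so large that $e^{-ar_0}\le P(\tau_0)$. By (4.1),
$$\int\psi\,dP\le P(\tau_0)\Big\{1+\sum_re^{-ar}V(r)\Big\}\lesssim P(\tau_0).$$

For $g=\sum a_iB_i$, set $\tilde g=\sum\psi(\tau_i)a_iB_i$, where $\tau_i$ is any cell with $i\in I_{\tau_i}$. Condition 4.1, applied on each cell, gives $\|\psi g-\tilde g\|_{1/\psi}\le c\|g\|_\psi$ with $c=\gamma(e^a-1)$. If $h$ is orthogonal to $G$, then
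$$|\langle h,\psi g\rangle|=|\langle h,\psi g-\tilde g\rangle|\le c\|h\|_\psi\|g\|_\psi .$$
Thus $\|g+h\|_\psi^2\ge(1-c^2)\|g\|_\psi^2$. Given $\delta$, it follows that $\omega=\psi/\int\psi\,dP$ is a $\delta$-window when $a$ is small enough. Moreover,
$$|\Pi f(x)|^2\le\frac{\gamma^2}{P(\tau_0)}\|\Pi f\|_\psi^2\lesssim\|f\|_\omega^2 .$$
Corollary 2.1 now applies.

(ii) Condition 4.1 holds by affine invariance, so only necessity remains. Write $|\cdot|_\tau$ for the $L_2$ norm under the uniform distribution on $\tau$. Let $\omega=e^\phi$ be a $\delta$-window, with $\delta\le1$, and set $g_i=\Pi(\phi B_i)$. Since $V(1)<\infty$, Lemma 4.1 gives
$$|\phi B_i-g_i|_\tau\lesssim\delta,\qquad i\in I_\tau .$$
Summing over $i\in I_\tau$ shows that $|\phi-g|_\tau\lesssim\delta$ for a linear function $g$. Each $gB_i$, $i\in I_\tau$, is then within $O(\delta)$ of a linear function on $\tau$.

The sum of these distances is an affine invariant seminorm on the linear functions $g$, and it vanishes only on constants. Hence $|\phi-c_\tau|_\tau\lesssim\delta$, where $c_\tau$ is the mean of $\phi$ on $\tau$. It follows that $|c_\tau B_i-g_i|_\tau\lesssim\delta$, so $c_\tau$ is within $O(\delta)$ of the value of $g_i$ at the $i$th vertex. Since $g_i$ is continuous, $|c_\tau-c_{\tau'}|\le C\delta$ for neighboring cells, where $C$ depends only on $d$ and $V(1)$.

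Fix a cell $\tau_0$ and one of its vertices $x$, with hat function $B_i$. By Corollary 2.1, we can choose $\omega$ with $\|k_x\|_{1/\omega}\le\Gamma$, where $\Gamma$ depends only on $\delta$ and the family. We have $\langle k_x,B_i\rangle=1$, and at most $V(1)$ cells meet at $x$. So one of them, say $\tau$, satisfies $\int_\tau|k_x|\,dP\gtrsim1$. The geometric mean of the modulus of a linear function on a simplex is comparable to its arithmetic mean. Jensen's inequality therefore gives
$$\Gamma^2\ge\int_\tau k_x^2e^{-\phi}\,dP\gtrsim e^{-c_{\tau_0}}/P(\tau_0).$$
A second use of Jensen's inequality gives
$$1\ge\sum_{\tau'}P(\tau')e^{c_{\tau'}}\ge e^{c_{\tau_0}-C\delta r}\sum_{\operatorname{dist}(\tau_0,\tau')\le r}P(\tau').$$
Thus $V(r)\lesssim\Gamma^2e^{C\delta r}$. Since $\delta$ is arbitrary, (4.1) follows. □

PROOF OF THEOREM 4.2. Let $\delta\le1$ and $a=\delta^2/(1+\delta^2)$. For $l\in s$, let $k_l$ represent evaluation at $x_l$ on $G_l$. Corollary 2.1 provides a $\delta$-window $\omega_l^0$ with $\|k_l\|_{1/\omega_l^0}\le\Gamma$. The mixture $\omega_l=1-a+a\omega_l^0$ is again a $\delta$-window. The squared norm of $E_l$ on $L_2(\omega_l)$ is $\int\omega_l^{-1}dP_l\le1+\delta^2$. By (2.2), both $E_l$ and $\Pi_l-E_l$ have norm at most $3$ on this space and differ from their adjoints by at most $2\delta$.

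Set $\omega=\prod_{l\in s}\omega_l$. We can write
$$\Pi=\sum_{t\subset s}\Big\{\prod_{l\in t}(\Pi_l-E_l)\prod_{l\in s\setminus t}E_l\Big\}R_t,$$
where each $R_t$ is an orthogonal projection acting on the variables outside $s$. Hence $\|\Pi-\Pi^\dagger\|\le|s|6^{|s|}\delta$ on $L_2(\omega)$. By (2.2), $\omega$ is a window with that parameter.

The functional $\ell$ is represented by $k=\prod_{l\in s}(k_l-1)$, and $\|k\|^2_{1/\omega}\le(2\Gamma^2/a+4)^{|s|}$. Choose $\delta$ small and apply Theorem 2.1(ii). The last assertion follows by summing over $s\in\mathcal S$. □

PROOF OF PROPOSITION 4.1. Let $1\le w\le T$, $\|f\|_\infty\le1$ and $g=\Pi_wf$. The normal equation at a vertex $v$ is
$$w(v)\{g(v)-f(v)\}+\sum_{u\sim v}w(uv)\{g(v)-g(u)\pm f(uv)\}=0 .$$
At a vertex where $g$ is largest among the vertices, this gives $g(v)\le1+3T$. The minimum is treated in the same way. This proves the first assertion.

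Let $B_v\in G$ equal one at $v$ and zero at the other vertices. By Lemma 4.1, $\phi B_v$ is uniformly within $2\delta$ of a member of $G$. Hence $|\phi(uv)-\phi(v)|\le6\delta$, and $\phi$ changes by at most $12\delta$ between adjacent vertices.

Let $x$ be the root, $r$ the depth and $m$ the number of points of $\mathcal X$. Then $K(x,x)\ge\|B_x\|^{-2}\ge m/4$. Summing $\omega$ over the leaves gives $2^re^{-12\delta r}\omega(x)\le m$. Consequently,
$$\|k_x\|_{1/\omega}^2\ge\frac{K(x,x)^2}{m\,\omega(x)}\ge\frac{2^re^{-12\delta r}}{16}.$$
This is unbounded in $r$ when $12\delta<\log2$, so Corollary 2.1(b) fails. □

## 5. Local asymptotics under a random design.

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be a random sample from the model of Section 1. Suppose that $\varepsilon$ is independent of $(X,Z)$ and has a fixed distribution with mean zero and variance $0<\sigma^2<\infty$. Let $\hat\beta$ be the least squares estimate in $G_n^q$, and let $\tilde\beta$ be its conditional mean given the covariates. Set $\rho_n=\inf_{g\in G_n^q}\|\beta-g\|_\infty$.

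**THEOREM 5.1.** *Suppose the spaces $G_n$ form a stable family and $\sup_xK(x,x)\le n^{1-\eta}$ for some $\eta>0$. Suppose that, for some $T>1$, we have $p\le T$, $|Z|\le T$ and $T^{-1}I\le W\le TI$. Then there is a constant $C$ such that, with probability tending to one, $\|\tilde\beta-\beta\|_\infty\le C\rho_n$ simultaneously for all bounded $\beta$. If also $K(x,x)>0$ and $n\rho_n^2/K(x,x)\to0$, then for every unit vector $z$,*
$$\frac{z^t\{\hat\beta(x)-\beta(x)\}}{\{\operatorname{Var}(z^t\hat\beta(x)\mid X_1,Z_1,\dots,X_n,Z_n)\}^{1/2}}\Rightarrow N(0,1).$$

For splines on a quasi-uniform partition, the growth restriction is stronger than that of Huang (2003). In return, the theorem applies to every stable family. By Theorem 4.2, this includes additive spline models with dependent random covariates whose joint density is bounded away from zero and infinity on a cube. Random designs were left open in Section 7 of that paper.

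PROOF. Consider the space $\mathbb G$ of functions $z^tg(x)$ of $u=(x,z)$, where $|z|\le T$ and $g\in G_n^q$. Let $Q$ be the law of $(X,Z)$ and $E_n$ the empirical mean. In this proof, norms refer to $Q$, and $\mathbb K$ is the projection kernel of $\mathbb G$.

The projection of $f$ onto $\mathbb G$ has coefficient function $\Pi_W\{pW^{-1}E(Zf|X=\cdot)\}$. Hence $\sup_u\|\mathbb K(u,\cdot)\|_1\le\lambda$ for a constant $\lambda\ge1$. Moreover,
$$T^{-1}|z|^2K(x,x)\le\mathbb K(u,u)\le A^2,\qquad A^2:=T^3n^{1-\eta},$$
and so $\dim\mathbb G\le A^2$.

Define $\Sigma_ng(u)=E_n[\mathbb K(u,\cdot)g]$ on $\mathbb G$, and set $\Delta=I-\Sigma_n$. The matrix Chernoff inequality [Tropp (2012)] gives
$$\Pr(\|\Delta\|>t)\le2A^2\exp\{-nt^2/(3A^2)\},\qquad 0<t<1 .$$
For each $u$, Bernstein's inequality gives $\Pr(E_n|\mathbb K(u,\cdot)|>2\lambda)\le\exp(-cn^\eta)$. By Fubini's theorem and Markov's inequality, the following therefore hold with probability tending to one: $\|\Delta\|\le n^{-\eta/3}$, and $E_n|\mathbb K(u,\cdot)|\le2\lambda$ outside a set of $u$ of $Q$-measure at most $n^{-3}$.

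On this event, for large $n$ and all $g\in\mathbb G$, the bound $\|g\|_\infty\le A^2\|g\|_1$ yields
$$E_n|g|\le\int|g(u)|\,E_n|\mathbb K(u,\cdot)|\,Q(du)\le(2\lambda+A^4n^{-3})\|g\|_1\le3\lambda\|g\|_1 .$$
Since $\|\Sigma_ng\|_1\le\lambda E_n|g|$, we get $\|\Delta g\|_1\le4\lambda^2\|g\|_1$.

Let $k=\mathbb K(u,\cdot)$ and $J=\lceil2/\eta\rceil$. The empirical kernel $\hat k=\Sigma_n^{-1}k$ satisfies
$$\hat k=\sum_{j<J}\Delta^jk+\Delta^J\hat k .$$
The last term has $L_2$ norm at most $2An^{-2/3}$, which tends to zero. Hence $\|\hat k\|_1$ and $E_n|\hat k|$ are bounded uniformly in $u$. The empirical projection is thus bounded in $L_\infty$ norm. Since it reproduces $\mathbb G$, the bias bound follows.

The variance term is $\sum a_i\varepsilon_i$, where $a_i=\hat k(X_i,Z_i)/n$. On the same event,
$$\sum_i a_i^2=(1+o(1))\frac{\mathbb K(u,u)}n,\qquad \frac{\max_ia_i^2}{\sum_ia_i^2}\lesssim\frac{A^2}n\to0 .$$
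Lindeberg's theorem applies conditionally on the covariates, and the standardized bias tends to zero by assumption. □

## APPENDIX: CONSTRUCTION OF THE LOCAL BASIS

The proof of Theorem 3.1 has three steps. The windows first bound the entropy of a random walk on $G$, which yields an even cover of $G$ by nearly invariant operators of bounded rank. This cover is then turned into an orthogonal decomposition. Finally, the blocks are shown to be local.

Write $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the Hilbert–Schmidt and trace norms. Points with $K(x,x)=0$ may be ignored. Set $e_x=k_x/\sqrt{K(x,x)}$, and define $M_wg=\Pi(wg)$ on $G$. Then
$$M_w=\int w(x)\,e_x\otimes e_x\,\nu(dx),\qquad M_1=I .$$

Let $\zeta(x)=\langle\Xi e_x,e_x\rangle$, where $\Xi$ has independent standard normal entries in an orthonormal basis of $G$. This Gaussian field has covariance $\langle e_x,e_y\rangle^2$. Set $u=\sin\zeta$, and for an operator $X$ on $G$ define
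$$\mathcal E(X)=E\|[M_u,X]\|_F^2 .$$
This is a nonnegative quadratic form, and $\mathcal E(X)\le4\|X\|_F^2$. If $X$ is symmetric, with eigenvalues $\lambda_a$ and orthonormal eigenvectors $v_a$, then
$$\mathcal E(h(X))=\sum_{a,b}c_{ab}\{h(\lambda_a)-h(\lambda_b)\}^2,\qquad c_{ab}=E\langle M_uv_a,v_b\rangle^2 . \tag{A.1}$$
The matrix $(c_{ab})$ is symmetric, and its row sums are at most one. In particular, applying a 1-Lipschitz function does not increase $\mathcal E$. Use this fact for the absolute value of $\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, with $M_u\oplus M_u$ in place of $M_u$. It gives, for arbitrary $X$,
$$\mathcal E((XX^*)^{1/2})\le2\mathcal E(X). \tag{A.2}$$

**LEMMA A.1.** *Consider a stable family and let $\alpha>0$. There is a constant $D$ such that every $G$ in the family has a measurable collection of symmetric operators $0\le\xi_x\le I$, of rank at most $D$, with*
$$\Delta:=I-\int\xi_x^2\,d\nu\ge0,\qquad\operatorname{tr}\Delta\le\alpha N,\qquad\int\mathcal E(\xi_x)\,d\nu\le\alpha N .$$

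PROOF. Fix $\delta>0$. By Corollary 2.1, there is a $\Gamma>1$, common to the family, such that every $x$ has a $\delta$-window $\omega_x$ with $\|k_x\|_{1/\omega_x}\le\Gamma$.

Complexify $G$, and let $w$ be real with $|w|\le1$. In the inner product weighted by $1/\omega_x$, (2.2) gives, for $g\in G$,
$$|\operatorname{Im}\langle M_wg,g\rangle|=|\operatorname{Im}\langle wg,(\Pi^\dagger-\Pi)g\rangle|\le\delta\|g\|_{1/\omega_x}^2 .$$
Differentiating $\|e^{\mathrm itM_w}g\|^2_{1/\omega_x}$ in $t$, we obtain
$$\|e^{\pm\mathrm iM_w}g\|_{1/\omega_x}^2\le e^{2\delta}\|g\|_{1/\omega_x}^2 . \tag{A.3}$$

Set
$$\Phi_w(\sigma)=\tfrac12(e^{\mathrm iM_w}\sigma e^{-\mathrm iM_w}+e^{-\mathrm iM_w}\sigma e^{\mathrm iM_w}).$$
This map fixes $I$ and preserves real symmetry, positivity and trace. Given $w_1,\dots,w_r$ bounded by one, let $\sigma_x=\Phi_{w_r}\cdots\Phi_{w_1}(e_x\otimes e_x)$. Then $\int\sigma_x\,d\nu=I$.

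The function $f_x(y)=K(y,y)\langle\sigma_xe_y,e_y\rangle$ is a probability density relative to $P$. It is an average of the squared moduli of the functions $e^{\pm\mathrm iM_{w_r}}\cdots e^{\pm\mathrm iM_{w_1}}e_x$. So (A.3) gives
$$\int f_x/\omega_x\,dP\le e^{2\delta r}\Gamma^2/K(x,x).$$

Let $H(\sigma)=-\operatorname{tr}(\sigma\log\sigma)$. We use the identity $\operatorname{tr}X=\int\langle Xe_y,e_y\rangle\,\nu(dy)$ and the concavity of $-t\log t$. We then use $\int f_x\log(f_x/\omega_x)\,dP\ge0$ and Jensen's inequality. This yields
$$H(\sigma_x)\le\int f_x(y)\log\frac{K(y,y)}{f_x(y)}\,P(dy)\le\int f_x(y)\log K(y,y)\,P(dy)+\log\frac{e^{2\delta r}\Gamma^2}{K(x,x)} .$$
Since $\int f_x(y)\,\nu(dx)=K(y,y)$, the terms in $\log K$ cancel on integration over $x$. Thus
$$\frac1N\int H(\sigma_x)\,d\nu\le2\log\Gamma+2\delta r . \tag{A.4}$$

Choose $w_1,w_2,\dots$ in succession, for as long as some choice raises the left side of (A.4) by more than $4\delta$. The process stops after at most $\delta^{-1}\log\Gamma$ steps. At that point the average entropy is at most $4\log\Gamma$, and no $\Phi_w$ raises it by more than $4\delta$.

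We need two inequalities for positive matrices $\sigma,\sigma'$ of trace one:
$$\operatorname{tr}\sigma(\log\sigma-\log\sigma')\ge\tfrac12\|\sigma-\sigma'\|_{\rm tr}^2,\qquad\|\sqrt\sigma-\sqrt{\sigma'}\|_F^2\le\|\sigma-\sigma'\|_{\rm tr};$$
see Hiai, Ohya and Tsukada (1981) and Powers and Størmer (1970). The gain $H(\Phi_w\sigma)-H(\sigma)$ is the mean relative entropy of the two conjugates of $\sigma$ with respect to their average. Hence
$$8\{H(\Phi_w\sigma)-H(\sigma)\}\ge\|e^{2\mathrm iM_w}\sigma e^{-2\mathrm iM_w}-\sigma\|_{\rm tr}^2\ge\|[e^{2\mathrm iM_w},\sqrt\sigma]\|_F^4 .$$
For $s,t\in[-1,1]$, we have $|e^{2\mathrm is}-e^{2\mathrm it}|\ge|s-t|\sin2$. Computing in an eigenbasis of $M_w$, we conclude that
$$\|[M_w,\sqrt\sigma]\|_F^2\le4\{H(\Phi_w\sigma)-H(\sigma)\}^{1/2}.$$
It follows that $\int\mathcal E(\sqrt{\sigma_x})\,d\nu\le8\sqrt\delta\,N$.

Finally, set $\xi_x=(\sqrt{\sigma_x}-s)_+$, where $0<s<1$. This operator has rank at most $s^{-2}$, and $\mathcal E(\xi_x)\le\mathcal E(\sqrt{\sigma_x})$ by (A.1). Treating separately the eigenvalues of $\sigma_x$ below and above $s$, we get
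$$\operatorname{tr}(\sigma_x-\xi_x^2)\le\frac{H(\sigma_x)}{\log(1/s)}+2\sqrt s .$$
Choose $\delta$ small and then $s$ small. □

Given an orthogonal decomposition of $G$ with projections $p_j$, write $X^\circ=X-\sum_jp_jXp_j$ for the part of $X$ outside the diagonal blocks.

**LEMMA A.2.** *Consider a stable family and let $\alpha_0>0$. There is a constant $D$ such that every $G$ in the family has an orthogonal decomposition into subspaces of dimension at most $D$ with $E\|M_u^\circ\|_F^2\le\alpha_0N$.*

PROOF. Fix $0<\theta\le1/4$, and take $\xi_x$ from Lemma A.1 with $\alpha\le1$. We first describe one stage of a random construction. Its input is an orthogonal projection $R$ onto the part of $G$ that is not yet covered. Set $b=\alpha+\mathcal E(R)/N$, so that $b\le2$.

Let $\xi_x'=(R\xi_x^2R)^{1/2}$. By (A.2) and the identity $[M_u,R\xi_x]=[M_u,R]\xi_x+R[M_u,\xi_x]$,
$$\int\mathcal E(\xi_x')\,d\nu\le4bN .$$
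For $0<t<1$, let $p_{x,t}$ be the spectral projection of $(\xi_x')^2$ on $(t,\infty)$. It has rank at most $D$, and
$$\iint p_{x,t}\,dt\,d\nu=B:=R(I-\Delta)R .$$
By (A.1) and the Cauchy–Schwarz inequality,
$$\iint\mathcal E(p_{x,t})\,dt\,d\nu\le2\int\mathcal E(\xi_x')^{1/2}\|\xi_x'\|_F\,d\nu\le4\sqrt b\,N . \tag{A.5}$$

Sample points $(x,t)$ from a Poisson process with intensity $\theta\,d\nu\,dt$. Call the corresponding projections $p_i$ tiles, and set $\Sigma=\sum p_i$. Since $\mathcal E(B)\le2\mathcal E(R)+8\operatorname{tr}\Delta\le8bN$,
$$E\,\mathcal E(\Sigma)=\theta^2\mathcal E(B)+\theta\iint\mathcal E(p_{x,t})\,dt\,d\nu\lesssim\sqrt b\,N .$$
Let $R'$ be the spectral projection of $\Sigma$ above an independent threshold that is uniform on $[1/4,1/2]$. Then $R'\le R$. By (A.1) and the Cauchy–Schwarz inequality,
$$E\,\mathcal E(R')\le4E\{N\mathcal E(\Sigma)\}^{1/2}\lesssim b^{1/4}N . \tag{A.6}$$

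Let $S$ be the matrix whose columns are orthonormal bases of the ranges of the tiles. Then $SS^*=\Sigma$, the number of columns is $\operatorname{tr}\Sigma$, and $\|S^*S-I\|_F^2=\sum_{i\ne j}\operatorname{tr}(p_ip_j)$. The last sum has expectation $\theta^2\operatorname{tr}B^2$. Comparing eigenvalues gives $\|\Sigma-R'\|_{\rm tr}\le\|S^*S-I\|_{\rm tr}$. Therefore
$$E\|\Sigma-R'\|_{\rm tr}\le(\theta\operatorname{tr}B)^{1/2}(\theta^2\operatorname{tr}B^2)^{1/2}\le\theta^{3/2}\operatorname{tr}R . \tag{A.7}$$
In particular, $E\operatorname{tr}R'\ge\frac12\theta\operatorname{tr}R-\theta\alpha N$. The stage ends by replacing $R$ with $R-R'$.

Start from $R=I$ and run $J=\lceil\theta^{-5/4}\rceil$ stages. From now on, $\{p_i\}$ denotes the tiles of all the stages. By (A.7),
$$\frac1NE\Big\|\sum_i p_i-I\Big\|_{\rm tr}\le J\theta^{3/2}+e^{-\theta J/2}+2\alpha .$$
By (A.6) and Jensen's inequality, the expected values $b_j$ of $b$ at the successive stages satisfy $b_0=\alpha$ and $b_{j+1}\le Cb_j^{1/4}$, with $C$ absolute. For fixed $\theta$, (A.5) then shows that $N^{-1}E\sum_i\mathcal E(p_i)$ tends to zero with $\alpha$, uniformly over the family.

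Given $\epsilon_1>0$, choose $\theta$ small and then $\alpha$ small. Some realization satisfies
$$\Big\|\sum_i p_i-I\Big\|_{\rm tr}+\sum_i\mathcal E(p_i)\le\epsilon_1N . \tag{A.8}$$
The total rank of the tiles is within $\epsilon_1N$ of $N$. Make it equal to $N$ by deleting basis vectors or by adding tiles of rank one. Each such operation increases the left side of (A.8) by at most $3$.

The matrix $S$ formed from all the tiles is now square. An orthogonal polar factor $O$ of $S$ satisfies $\|S-O\|_F^2\le\|SS^*-I\|_{\rm tr}\le4\epsilon_1N$. Let $M'$ be the block diagonal matrix whose blocks represent $p_iM_up_i$. Then $\|M'\|\le1$ and $E\|M_uS-SM'\|_F^2=\frac12\sum_i\mathcal E(p_i)$. Hence
$$E\|O^*M_uO-M'\|_F^2\lesssim\epsilon_1N .$$
For small $\epsilon_1$, the columns of $O$, grouped by tile, give the decomposition. □

PROOF OF THEOREM 3.1. Take the decomposition of Lemma A.2, with projections $p_j$, and choose an orthonormal basis in each block. Let $\lambda$ bound $\int|k_x|\,dP$ over the family and over $x$. For $0<\eta<1$, let $\chi_x$ be the indicator of $\{y:|\langle e_x,e_y\rangle|\ge\eta\}$. Then $\int\chi_x\,d\nu\le\eta^{-2}$. Set $a_x=\|(1-\chi_x)e_x\|^2$. By the inequality between the geometric and arithmetic means,
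$$\int a_x\,d\nu\le\eta\iint|K(x,y)|\sqrt{K(x,x)K(y,y)}\,P(dx)P(dy)\le\eta\lambda N . \tag{A.9}$$

We next pass from the random function $u$ to an arbitrary $w$ with $|w|\le1$. Let $\mathcal B$ be the operator on $L_2(\nu)$ with kernel $\langle e_x,e_y\rangle^2$. Its quadratic form is $f\mapsto\|M_f\|_F^2$. The form $f\mapsto\|M_f^\circ\|_F^2$ therefore defines an operator $\mathcal H$ with $0\le\mathcal H\le\mathcal B$.

The covariance of $u$ is $e^{-1}\sinh(\langle e_x,e_y\rangle^2)$. By the Schur product theorem, the corresponding operator dominates $e^{-1}\mathcal B$. Thus
$$\operatorname{tr}\mathcal H^2\le\operatorname{tr}(\mathcal H\mathcal B)\le e\,E\|M_u^\circ\|_F^2\le e\alpha_0N .$$
The operator $\mathcal Vf(y)=\int w(y)\chi_x(y)f(x)\,\nu(dx)$ has norm at most $\eta^{-2}$ by Schur's test, and $\|\mathcal V\|_F^2\le\eta^{-2}N$. It follows that
$$\int\|M_{w\chi_x}^\circ\|_F^2\,d\nu=\operatorname{tr}(\mathcal H\mathcal V\mathcal V^*)\le\alpha_1N,\qquad\alpha_1=(e\alpha_0)^{1/2}\eta^{-3}. \tag{A.10}$$

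Let $\Theta=\sum_j\pm p_j$, with independent fair signs. For any operator $X$, we have $E(\Theta X\Theta)=X-X^\circ$ and $E\|[\Theta,X]\|_F^2=2\|X^\circ\|_F^2$. Set $b_x=E\|(1-\chi_x)\Theta e_x\|^2$. Then $b_x\le a_x+\|M_{\chi_x}^\circ\|_F$, so
$$\int b_x\,d\nu\le(\eta\lambda+\sqrt{\alpha_1})N . \tag{A.11}$$
Splitting $w$ into $w\chi_x$ and $w(1-\chi_x)$ gives
$$E\|[\Theta,M_w]e_x\|^2\le3\{2\|M_{w\chi_x}^\circ\|_F^2+a_x+b_x\}.$$
Integrating over $x$ and using (A.9)–(A.11), we obtain
$$2\|M_w^\circ\|_F^2\le3(2\alpha_1+2\eta\lambda+\sqrt{\alpha_1})N . \tag{A.12}$$

Set $U_j=\{x:\|p_je_x\|^2\ge\eta^3\}$. Each point lies in at most $\eta^{-3}$ of these sets, and $\nu(U_j)\le\eta^{-3}\operatorname{tr}p_j$. This gives (i), after $D$ is enlarged.

For a given $x$, at most $2\eta^{-2}$ indices $j$ satisfy $\operatorname{tr}(p_jM_{\chi_x})>1/2$. For all the other indices, $\|p_je_x\|^2\le2\|(1-\chi_x)p_je_x\|^2$. Since $b_x=\sum_j\|(1-\chi_x)p_je_x\|^2$,
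$$\sum_{j:\,x\notin U_j}\|p_je_x\|^2\le2\eta+2b_x . \tag{A.13}$$
The integral of the left side with respect to $\nu$ equals $\sum_i\int_{\mathcal X\setminus U_{j(i)}}B_i^2\,dP$.

Choose $\eta$ small in terms of $\epsilon$ and $\lambda$, and then choose $\alpha_0$ small. Now (A.11) and (A.13) give (ii), and (A.12) gives (iii). □
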